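# Nonconvex $f$-projections and the speed of a hybrid scheme for maximal monotone operators

Claude

*Autonomous unpublished manuscript*

***Abstract*—Saewan's hybrid scheme finds a zero of a maximal monotone operator by generalized $f$-projections onto shrinking sets, where a convex function $f$ selects the limit. We ask whether $f$ can also make the scheme fast. We answer this for operators with domain in a compact convex body of Euclidean space $\mathbb R^d$ and for nondecreasing resolvent parameters. To reach residual $\varepsilon$, every convex $f:\mathbb R^d\to\mathbb R$ needs at least order $1/\varepsilon$ iterations in the worst case. For $0<\beta\le1$, the best $\beta$-Hölder $f$ needs $\varepsilon^{-\beta+o(1)}$. The best lower semicontinuous $f$ needs order $\log(1/\varepsilon)$, and it can be chosen uniformly close to any given convex function. The accelerating functions do not depend on the operator. Constants depend on $d$, and the cost of the nonconvex projections is not counted.**

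## I. INTRODUCTION

Let $T$ be a maximal monotone operator on a Banach space $E$. Convex minimization problems and monotone variational inequalities are both instances of the inclusion

$$0\in Tz. \tag{1}$$

The proximal point algorithm [1] solves (1) in Hilbert space, in the sense of weak convergence. Solodov and Svaiter [2] obtained strong convergence by adding a projection step, and Kamimura and Takahashi [3] carried this over to Banach spaces. In 2008, Takahashi, Takeuchi and Kubota [4] introduced the shrinking projection method, which keeps all earlier cuts.

In another direction, Wu and Huang [5] added a convex term $2\rho f$ to the functional that defines the generalized projection. Li, Huang and O'Regan [6] used the resulting operator $\Pi^f$ in fixed point iterations. In 2021, Saewan [7] applied it to (1) through the scheme

$$\begin{cases} y_n=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JJ_{r_n}x_n),\\ C_{n+1}=\{z\in C_n:\phi(z,y_n)\le\phi(z,x_n)\},\quad C_1=C,\\ x_{n+1}\in\Pi^f_{C_{n+1}}x_1,\end{cases} \tag{2}$$

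and proved strong convergence to $\Pi^f_{T^{-1}0}x_1$. The cut in [7] contains $f$ on both sides, and we have cancelled it. Thus $f$ decides only which point of $C_n$ is examined next. This suggests our question: *how fast can (2) be made by the choice of $f$ alone?*

The rate estimates known to us for such projection schemes are polynomial. In Hilbert space, the proof in [7] gives residual $\varepsilon$ within $O(\varepsilon^{-2})$ iterations. Beck and Sabach [8] obtained the same order for a related method with a strongly convex selection function, and Pang [9] gave slow examples for Haugazeau's method.

In finite dimension, centre-of-gravity and ellipsoid methods need only $O(\log(1/\varepsilon))$ cuts; see [10], and [11] for a recent resolvent version. Randomized methods that sample the current set afresh do the same [12]. These methods are not of the form (2). A minimizer of a fixed function on a set remains a minimizer on every subset containing it, even when it lies on the boundary of that subset, so it cannot be kept central.

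We show that (2) can nevertheless reach the logarithmic order once $f$ is allowed to be nonconvex. For a convex body $C\subset\mathbb R^d$, the worst-case iteration counts are as follows. The lower bounds assume that $\{r_n\}$ is nondecreasing.

| Class of $f$ | Every $f$ needs at least | Some $f$ needs at most |
|---|---|---|
| $\beta$-Hölder, $0<\beta\le1$ | $c\,\varepsilon^{-\beta}$ | $\varepsilon^{-\beta-o(1)}$ |
| lower semicontinuous | $c\log(1/\varepsilon)$ | $c_d\log(1/\varepsilon)$ |

Convex functions on $\mathbb R^d$ are subject to the first lower bound with $\beta=1$. Both upper bounds are attained by arbitrarily small perturbations of any convex function. The main new tool, Lemma 6, controls all nested families of convex sets with a single random sample.

## II. PRELIMINARIES

Let $E$ be a uniformly convex and uniformly smooth real Banach space. Its duality mapping $J$ is a norm homeomorphism onto $E^*$. Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$.

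Fix a closed convex set $C$, a point $x_1$ and a number $\rho>0$. For $f:C\to\mathbb R$, not necessarily convex, define

$$G(y)=\phi(y,x_1)+2\rho f(y),\qquad \Pi^f_Kx_1=\operatorname{argmin}_KG .$$

A maximal monotone operator $T$ is *admissible* if $D(T)\subset C$ and $Z=T^{-1}0\neq\emptyset$. Its resolvent is $J_r=(J+rT)^{-1}J$. We assume throughout that

$$0\le\alpha_n\le\bar\alpha<1,\qquad r_n\ge \underline r>0. \tag{3}$$

A *run* is any sequence satisfying (2). We write $v_n=J_{r_n}x_n$ and call $e_n=\|x_n-v_n\|$ the *residual*.

*Lemma 1:* (Kamimura and Takahashi [3]; Kohsaka and Takahashi [13]). If $\phi(p,y_n)\to0$, then $y_n\to p$. Moreover, $\phi(z,J_rx)\le\phi(z,x)$ for all $z\in Z$, $x\in E$ and $r>0$.

By the *Euclidean setting* we mean that $E=\mathbb R^d$ with the Euclidean norm, $C$ is a convex body (compact, with nonempty interior), and $x_1\in C$. The rest of this section concerns this setting. For given $C,x_1,\rho,\{\alpha_n\},\{r_n\}$, put

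$$N_f(\varepsilon)=\sup\{N: e_1,\dots,e_N>\varepsilon\text{ for some admissible }T\text{ and some run}\}.$$

We write $U$ for the closed unit ball, $|K|$ for volume and $\iota_K$ for the indicator function. The symbols $A_1,\dots,A_4$ denote positive integers depending only on $d$.

*Lemma 2:* If $e_n>0$ and $\zeta_n=(v_n-x_n)/e_n$, then

$$C_{n+1}=\{y\in C_n:\langle y-x_n,\zeta_n\rangle\ge(1-\alpha_n)e_n/2\}. \tag{4}$$

Consequently:

1) $\|x_m-x_n\|\ge(1-\bar\alpha)e_n/2$ for $m>n$;
2) if $e_1,\dots,e_N>\varepsilon$ and $\varepsilon\le\operatorname{diam}C$, then $|C_{N+1}|\ge(\varepsilon/(2\operatorname{diam}C))^d|C|$.

*Proof.* The cut is the bisector of $x_n$ and $y_n$, which gives (4) and 1). For $z\in Z$, monotonicity gives $\langle z-v_n,\zeta_n\rangle\ge0$, that is, $\langle z-x_n,\zeta_n\rangle\ge e_n$. Hence $C_{N+1}$ contains $C\cap(z+\frac\varepsilon2U)$. This set contains the copy of $C$ shrunk about $z$ by the factor $\varepsilon/(2\operatorname{diam}C)$. ∎

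The next lemma provides a resisting oracle in the sense of [10].

*Lemma 3:* Let $\delta>0$ and $r_1\le\dots\le r_N$. Let $I_0\supset\dots\supset I_N$ be nonempty closed intervals, with $I_1$ bounded. Reading $r_{N+1}^{-1}$ as $0$, put

$$h=\iota_{I_0}+\delta\sum_{k=1}^N(r_k^{-1}-r_{k+1}^{-1})\operatorname{dist}(\cdot,I_k).$$

Suppose that $1\le n\le N$ and $\operatorname{dist}(s,I_n)\ge\delta$. Then $t=(\mathrm{Id}+r_n\partial h)^{-1}s$ lies between $s$ and the nearest point of $I_n$, satisfies $|s-t|\ge\delta$, and does not depend on $I_{n+1},\dots,I_N$.

*Proof.* By symmetry, assume $s\ge b+\delta$, where $b=\max I_n$. The terms of index less than $n$ are minimal at $b$. The sum of the other terms has Lipschitz constant $\delta/r_n$ and is affine with this slope on $[b,\infty)$. Thus $\delta/r_n\in\partial h(b)$, so the resolvent maps $b+\delta$ to $b$.

The resolvent is nondecreasing and nonexpansive, so $b\le t\le s-\delta$. Hence $t$ minimizes $h+(\cdot-s)^2/(2r_n)$ over $[b,\infty)$. On this half-line, $I_0,\dots,I_n$ determine $h$ up to an additive constant. ∎

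John's theorem [14] states that every convex body has an affine image lying between $U$ and $dU$. For an ellipsoid $S$, let $S^*$ be its dilation by the factor $4d$ about its centre.

*Lemma 4:* For each convex body $D$ and integer $m\ge1$, there is a family $\mathcal S(D,m)$ of at most $2^{A_1m}$ ellipsoids with the following property. Every convex body $K\subset D$ with $|K|\ge2^{-m}|D|$ satisfies $S\subset K\subset S^*$ for some $S\in\mathcal S(D,m)$.

*Proof.* We may assume $U\subset D\subset dU$. Choose a point $p$ and a matrix $M$ with $p+MU\subset K\subset p+dMU$. Then $\|p\|,\|M\|\le d$ and $|\det M|\ge d^{-d}2^{-m}$. So the least singular value of $M$ is at least $\sigma=d^{-2d}2^{-m}$.

Approximate $p$ and $M$ within $\sigma/4$ by elements $p'$ and $M'$ of fixed nets, which together offer at most $2^{A_1m}$ pairs. Since $\sigma U\subset MU$ and $\frac\sigma4U\subset\frac13M'U$, we get

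$$p'+\tfrac12M'U\subset p+MU,\qquad p+dMU\subset p'+2dM'U.$$

Take $S=p'+\frac12M'U$. ∎

Let $X$ be a Poisson process of unit intensity on $\mathbb R^d\times(0,\infty)$. A point $(p,\tau)\in X$ has *site* $p$ and *time* $\tau$. Let $P_k$ be the set of sites with time at most $2^k$. The following is a standard $\varepsilon$-net estimate; compare [15].

*Lemma 5:* Let $D$ be a convex body with $|D|=1$, and let $k,s\ge1$ be integers. With probability at least $1-2^{-s}$, all compact convex $K\subset D$ satisfy

$$K\cap P_k=\emptyset\ \Rightarrow\ 2^k|K|\le A_2(k+s),\qquad \#(K\cap P_k)\le A_2(2^k|K|+k+s).$$

*Proof.* Put $t=A_1k+s+1$ and let $S\in\mathcal S(D,k)$. If $2^k|S|\ge t$, then $S$ misses $P_k$ with probability at most $\exp(-t)$. By the exponential Markov inequality, the event $\#(S^*\cap P_k)\ge2^{k+1}|S^*|+t$ also has probability at most $\exp(-t)$. All these events together have probability at most $2^{-s}$.

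Outside them, Lemma 4 gives both assertions when $|K|\ge2^{-k}$. For smaller $K$ the first assertion is trivial. The second follows by enlarging $K$ to a convex subset of $D$ of volume $2^{-k}$. ∎

We call points $(p_1,\tau_1),\dots,(p_n,\tau_n)$ of $X$ a *ladder* if $\tau_1<\dots<\tau_n$ and, for each $j$,

$$X\cap\big(\operatorname{conv}\{p_j,\dots,p_n\}\times(0,\tau_j)\big)=\emptyset .$$

In particular, $p_j\notin\operatorname{conv}\{p_{j+1},\dots,p_n\}$.

We count ladders with the Mecke formula [16, Theorem 4.4]. It says that the expected number of ordered $n$-tuples of distinct points of $X$ with a given property is the integral, over all $n$-tuples, of the probability that the property holds after the tuple is added to $X$.

*Lemma 6:* There is $c_0=c_0(d)>0$ such that, for every convex body $D$ and every $\Theta>0$, the greatest length $Y$ of a ladder in $D\times(0,\Theta]$ satisfies

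$$\mathbb E\,2^{c_0Y}\le A_3(1+\Theta|D|)^{d+1}.$$

*Proof.* Write $K_x=\operatorname{conv}(K\cup\{x\})$. We first find $q=q(d)\ge1$ such that every convex body $K$ satisfies

$$\int_{\mathbb R^d\setminus K}|K_x|^{-q-1}\,dx\le\tfrac12|K|^{-q}. \tag{5}$$

By affine invariance, assume $U\subset K\subset dU$. Let $s=\operatorname{dist}(x,K)>0$. The copy of $K$ shrunk about $x$ by the factor $s/(s+2d)$ lies in $K_x\cap(x+sU)$, so its interior misses $K$. Also, $K_x$ contains a cone of height $\|x\|$ over a central section of $U$. Therefore, for some $c=c(d)>0$,

$$|K_x|/|K|\ge\max\big\{1+(s/(s+2d))^d,\ c\|x\|\big\}.$$

Fix $\theta>0$ with $(1+\theta)^d\le5/4$, and consider $|K|^{-1}\int_{\mathbb R^d\setminus K}(|K|/|K_x|)^{q+1}dx$. The region $s\le\theta$ contributes at most $1/4$, because $K+\theta U\subset(1+\theta)K$. For $q\ge d$, the rest contributes at most

$$\big(1+(\theta/(\theta+2d))^d\big)^{d-q}\,|U|^{-1}\int\min\{1,(c\|x\|)^{-d-1}\}\,dx .$$

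This is at most $1/4$ for large $q$, which proves (5).

Now rescale space and time so that $|D|=1$. Let $n=m+d+1$ with $m\ge1$, and let $0<v\le1$. Put $K_j=\operatorname{conv}\{p_j,\dots,p_n\}$ and $\tau_0=0$. For a ladder, the disjoint sets $K_j\times(\tau_{j-1},\tau_j)$, $j\le m$, contain no point of $X$. For a fixed tuple this has probability $\prod_{j\le m}\exp(-(\tau_j-\tau_{j-1})|K_j|)$.

Integrating out the times, we see that the expected number of ladders of length $n$ with $|K_{m+1}|\ge v$ is at most

$$\Theta^{d+1}\int\prod_{j\le m}|K_j|^{-1}\,dp_1\cdots dp_n .$$

Here the sites range over $D$, subject to $|K_{m+1}|\ge v$ and $p_j\notin K_{j+1}$ for $j\le m$. Insert the factor $|K_1|^{-q}\ge1$ and apply (5) to $p_1,\dots,p_m$ in turn. The resulting bound is $\Theta^{d+1}2^{-m}v^{-q}$.

It remains to treat ladders with $|K_{m+1}|<v$. Map $D$ affinely between $U$ and $dU$. If $d+1$ independent uniform points span relative volume less than $v$, then one of them lies within $O(v^{1/d})$ of the affine hull of its predecessors. This has probability $O(v^{1/d})$. Hence such a tuple occurs in $D\times(0,\Theta]$ with probability $O(\Theta^{d+1}v^{1/d})$.

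Taking $v=2^{-m/(2q)}$ gives

$$\mathbb P(Y\ge m+d+1)=O\big(\Theta^{d+1}2^{-m/(2qd)}\big),$$

with a constant depending only on $d$. The lemma follows with $c_0=1/(4qd)$. ∎

Let $\mathcal T(\ell)$ be the Freudenthal triangulation of $\mathbb R^d$, cut out by the hyperplanes on which a coordinate, or a difference of two coordinates, belongs to $\ell\mathbb Z$. Each simplex lies in a lattice cube of side $\ell$ and has an edge of length $\ell$ parallel to each axis. The triangulation $\mathcal T(\ell/2)$ refines $\mathcal T(\ell)$.

*Lemma 7:* For each integer $m\ge1$ there is a continuous $\mathbb Z^d$-periodic function $\psi_m:\mathbb R^d\to[0,A_4m]$, affine on each simplex of $\mathcal T(2^{-m})$, with the following property. For every nonempty compact convex $K\subset[0,1]^d$, the set $\{x\in K:\psi_m(x)\le\min_K\psi_m+2\}$ is covered by at most $A_4m$ of these simplices.

*Proof.* Implied constants depend only on $d$. Choose a realization for which Lemma 5 holds on $[0,1]^d$ for all $k\ge1$, with $s=k+1$. Put $\Lambda_k=(P_k\cap[0,1]^d)+\mathbb Z^d$ and $\Lambda_0=\emptyset$. Splitting into unit cubes, we obtain, for compact convex $K'\subset[-2,3]^d$,

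$$K'\cap\Lambda_k=\emptyset\Rightarrow|K'|=O((k+1)2^{-k}),\qquad\#(K'\cap\Lambda_k)=O(2^k|K'|+k). \tag{6}$$

Let $Q=[-2^{-m},2^{-m}]^d$, and let $\lambda_j(x)$ be the least $k$ such that $\Lambda_k$ meets $x+jQ$. By (6), $\lambda_1=O(m)$. Let $\psi_m$ interpolate the values of $\lambda_2$ at the vertices of $\mathcal T(2^{-m})$. Every vertex of a simplex containing $x$ lies in $x+Q$, so $\lambda_3\le\psi_m\le\lambda_1$.

Given $K$, put $k=\min_K\lambda_1$. Then $K+Q$ misses $\Lambda_{k-1}$, and convexity gives

$$|K+3Q|\le3^d|K+Q|=O(k2^{-k}).$$

By (6), $K+3Q$ contains $O(m)$ points of $\Lambda_{k+2}$. If $x\in K$ and $\psi_m(x)\le\min_K\psi_m+2$, then $\lambda_3(x)\le k+2$. So $x\in p+3Q$ for one of these points $p$. Each such cube meets $O(1)$ simplices. ∎

## III. MAIN RESULTS

We first check that convergence does not require convexity. The argument is the usual one for outer approximations; compare [17].

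*Theorem 1:* Let $C$ be a closed convex subset of a uniformly convex and uniformly smooth Banach space. Let $f:C\to\mathbb R$ be sequentially weakly lower semicontinuous and bounded below by a continuous affine function. Let $T$ be admissible and assume (3). Then runs exist, every run is relatively norm compact, and its cluster points belong to $\Pi^f_Zx_1$. In particular, every run converges strongly if $\Pi^f_Zx_1$ is a singleton.

*Proof.* By Lemma 1 and the convexity of the squared norm of $E^*$, the closed convex sets $C_n$ contain $Z$. The function $G$ is coercive and sequentially weakly lower semicontinuous, so it attains its minimum on each of them. Put $C_\infty=\bigcap_nC_n$ and $\mu=\min_{C_\infty}G$. Then $G(x_n)\le\mu$ for $n\ge2$, so the run is bounded.

Suppose that $x_n\rightharpoonup p$ along a subsequence. All limits below are taken along it. We have $p\in C_\infty$, and hence $G(x_n)\to G(p)=\mu$. Both $\|\cdot\|^2$ and $G-\|\cdot\|^2$ are sequentially weakly lower semicontinuous, so $\|x_n\|\to\|p\|$. Uniform convexity gives $x_n\to p$.

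Since $\phi(p,y_n)\le\phi(p,x_n)\to0$, Lemma 1 gives $y_n\to p$. Thus $(1-\alpha_n)(Jv_n-Jx_n)=Jy_n-Jx_n\to0$. By (3), $v_n\to p$, and the elements $(Jx_n-Jv_n)/r_n\in Tv_n$ tend to $0$. The graph of $T$ is closed, so $p\in Z$. Finally, $G(p)=\mu\le\min_ZG$. ∎

Next we show that regularity of $f$ limits the speed.

*Theorem 2:* In the Euclidean setting, let $\{r_n\}$ be nondecreasing and let $f$ be lower semicontinuous. There is $c>0$ such that the following hold for all small $\varepsilon$:

1) $N_f(\varepsilon)\ge\lfloor\log_2(\operatorname{diam}C/(4\varepsilon))\rfloor$;
2) if $G$ is continuous and nonconstant on $C$, with modulus of continuity $\omega$, then $N_f(\varepsilon)\ge c/\omega(2\varepsilon)$;
3) if $f$ is $\beta$-Hölder on $C$, where $0<\beta\le1$, then $N_f(\varepsilon)\ge c\,\varepsilon^{-\beta}$.

In particular, $N_f(\varepsilon)\ge c/\varepsilon$ if $f:\mathbb R^d\to\mathbb R$ is convex.

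*Proof.* Put $\delta=2\varepsilon$. We take $T=\partial F$, where $F$ is built from the function $h$ of Lemma 3, and we choose $I_n$ after seeing $x_n$. By that lemma, later choices do not change $v_1,\dots,v_n$. So the resulting points begin a run for the final operator.

1) This is the classical bisection argument. Take a segment $\{p+t\zeta:t\in I_0\}\subset C$, where $\|\zeta\|=1$ and $I_0=[0,\operatorname{diam}C]$. Put $F(p+t\zeta)=h(t)$, and $F=+\infty$ off the segment. With $s_n=\langle x_n-p,\zeta\rangle$, we have $v_n=p+t_n\zeta$, where $t_n=(\mathrm{Id}+r_n\partial h)^{-1}s_n$.

Let $I_n$ be the longest component of $I_{n-1}\setminus(s_n-\delta,s_n+\delta)$. By induction, its length is at least $2^{-n}\operatorname{diam}C-2\delta$, so the choice is possible while this number is nonnegative. At each such step, $e_n\ge|s_n-t_n|\ge\delta$.

2) Choose $p\in C$ with $G(p)\ne G(x_1)$, and a value strictly between these two. Among the points of $[x_1,p]$ where $G$ takes that value, let $z$ be the one nearest to the endpoint with the lower value. Then $z\neq x_1$, and there is $z'\in C$ with

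$$\|z'-z\|<\|x_1-z\|,\qquad\Delta:=G(z)-G(z')>0 .$$

Put $N=\lceil\Delta/\omega(\delta)\rceil$ and $F=h(\|\cdot-z\|)+\iota_C$. We use $I_0=\mathbb R$ and $I_n=[-R_n,R_n]$, where $R_n=\min_{k\le n}\|x_k-z\|-\delta$.

As long as $R_n\ge0$, Lemma 3 shows that $v_n\in[z,x_n]$, $\|v_n-z\|\ge R_n$ and $e_n\ge\delta$. By (4), the set $Q_n=C\cap(z+R_nU)$ then lies in $C_{n+1}$. It therefore suffices to prove, for $n\le N$, that

$$R_n\ge0,\qquad\min_{Q_n}G\le G(z')+(n-1)\omega(\delta). \tag{7}$$

For small $\delta$ we have $z'\in Q_1$, which settles $n=1$. Assume (7) for $n-1$. Since $Q_{n-1}\subset C_n$,

$$G(x_n)+\omega(\delta)\le G(z')+(n-1)\omega(\delta)<G(z).$$

Hence $\|x_n-z\|>\delta$, and $R_n\ge0$. Either $Q_n=Q_{n-1}$, or $Q_n$ contains a point at distance $\delta$ from $x_n$. In both cases (7) holds for $n$.

3) Here $G$ is $\beta$-Hölder on $C$, so 2) applies unless $G$ is constant. In that case, use the same construction with any $z\in C\setminus\{x_1\}$ and $N=\lfloor\|x_1-z\|/\delta\rfloor$, and choose $x_{n+1}=v_n$. Each of the first $N$ steps moves a distance $\delta$ towards $z$. ∎

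The exponent in 3) is attained by a series of Takagi type. One perturbation serves all convex functions, all bodies $C$ and all starting points.

*Theorem 3:* Let $0\le\beta\le1$ and $\eta>0$. There is a continuous $w:\mathbb R^d\to[0,\eta]$, depending only on $d,\beta,\eta$, such that $|w(x)-w(y)|\le\eta\|x-y\|^\beta$ for $x\ne y$ and the following holds in the Euclidean setting. If $f_0:\mathbb R^d\to\mathbb R$ is convex and $f=f_0+w$, then every run for every admissible $T$ satisfies

$$\#\{n:e_n>\varepsilon\}\le\varepsilon^{-\beta}\exp(c\sqrt L\log L),\qquad L=\log(1/\varepsilon)\ge2 .$$

The constant $c$ does not depend on $T$, the run or $\varepsilon$.

*Proof.* Write $A=A_4$ and define

$$\ell_k=2^{-k(k+1)/2},\qquad a_k=\frac{\eta\,\ell_k^\beta}{\sqrt d\,(4A)^kk!},\qquad w_k=a_k\psi_k(\cdot/\ell_{k-1}),\qquad w=\sum_{k\ge1}w_k .$$

The function $w_k$ is affine on the simplices of $\mathcal T(\ell_k)$ and takes values in $[0,Aka_k]$. So its Lipschitz constant is at most $\sqrt d\,Aka_k/\ell_k$. Its supremum and its $\beta$-Hölder constant are therefore at most $\sqrt d\,Aka_k\ell_k^{-\beta}\le4^{-k}\eta$. This gives the stated regularity of $w$. Since $Aka_k\le a_{k-1}/4$, we also have

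$$0\le\sum_{j>k}w_j\le a_k/2. \tag{8}$$

Put $g=f_0+\|\cdot-x_1\|^2/(2\rho)$, so that $G=2\rho(g+w)$. For a nonempty compact convex $K\subset C$, let $M_0=K$ and

$$M_k=\{x\in K:(g+w)(x)\le\min_K(g+w)+a_k/2\},\qquad k\ge1.$$

We claim that $M_k$ is covered by at most

$$B_k=B_0\prod_{j=1}^kAj(Aj+2)$$

simplices of $\mathcal T(\ell_k)$, where $B_0$ is the number of simplices of $\mathcal T(1)$ meeting $C$.

Since $M_k\subset M_{k-1}$, it suffices to cover $M_k\cap\sigma$ by $Ak(Ak+2)$ simplices for each $\sigma\in\mathcal T(\ell_{k-1})$ meeting $K$. Put $\psi=w_k/a_k$. On $K\cap\sigma$, the function $(g+\sum_{j<k}w_j)/a_k$ is convex. Subtract its minimum on that set and call the result $h$. By (8), every $x\in M_k\cap\sigma$ satisfies

$$h(x)+\psi(x)\le h(y)+\psi(y)+1\qquad(y\in K\cap\sigma). \tag{9}$$

Thus $i=\lceil h(x)\rceil$ belongs to $\{0,\dots,Ak+1\}$. The convex set $K^i=\{y\in K\cap\sigma:h(y)\le i\}$ contains $x$, and (9) gives $\psi(x)\le\min_{K^i}\psi+2$. For each $i$, Lemma 7, rescaled by $\ell_{k-1}$, covers these points $x$ by $Ak$ simplices. This proves the claim.

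Now take the least $k\ge1$ with $\sqrt d\,\ell_k\le(1-\bar\alpha)\varepsilon/2$. Then $k=O(\sqrt L)$ and $\ell_k^{-1}=O(2^k/\varepsilon)$. By Lemma 2, a simplex of $\mathcal T(\ell_k)$ contains $x_n$ for at most one index $n$ with $e_n>\varepsilon$.

Divide the range of $g+w$ on $C$ into $O(1/a_k)$ intervals of length at most $a_k/2$. Consider the indices $n\ge2$ for which $(g+w)(x_n)$ lies in one such interval, and let $n_0$ be the first. All these iterates lie in the set $M_k$ formed with $K=C_{n_0}$. Consequently

$$\#\{n:e_n>\varepsilon\}\le1+O(B_k/a_k)\le\varepsilon^{-\beta}\exp\big(O(k\log(k+1))\big). \qquad ∎$$

Our main theorem reaches the logarithmic lower bound.

*Theorem 4:* There is a constant $c_d$, depending only on $d$, with the following property. In the Euclidean setting, fix $C$, $x_1$, $\rho$, a convex $f_0:\mathbb R^d\to\mathbb R$ and $\eta>0$. Then there are a lower semicontinuous $f:C\to\mathbb R$ with $|f-f_0|\le\eta$ and a number $\varepsilon_0>0$ such that, for all parameters satisfying (3):

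1) for every admissible $T$, the run is unique and converges to a zero of $T$ within distance $2\sqrt{\rho\eta}$ of $\Pi^{f_0}_Zx_1$;
2) $N_f(\varepsilon)\le c_d\log(1/\varepsilon)$ for $0<\varepsilon\le\varepsilon_0$.

*Proof.* Let $G_0=\|\cdot-x_1\|^2+2\rho f_0$, and let $\Omega>0$ be its oscillation on $C$. The function $g=(G_0-\min_CG_0)/\Omega$ is strictly convex and maps $C$ onto $[0,1]$. Fix $\gamma\in(0,1]$ with $\Omega\gamma\le2\rho\eta$.

We shall construct a lower semicontinuous $H$ with $|H-g|\le\gamma$, and then put $f=f_0+\Omega(H-g)/(2\rho)$. The functions $G$ and $H$ then have the same minimizers on every set.

Normalize volume so that $|C|=1$. By affine invariance, this does not affect Lemmas 4–6. For compact convex $K\subset C$, $x\in K$ and $0<\theta\le1$, shrinking $K$ about $x$ gives

$$|K\cap\{g\le g(x)+\theta\}|\ge\theta^d|K|. \tag{10}$$

*Step 1. Construction of $H$.* List the dyadic rationals of $(-1,1)$ as $u_1,u_2,\dots$ in order of increasing denominator. The first $i$ of them divide $[-1,1]$ into intervals of length at most $4/i$. Put

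$$\Gamma(t)=t+\gamma\sum_{u_i<t}2^{-i},\qquad\mathcal I_i=\big(\Gamma(u_i),\,\Gamma(u_i)+\gamma2^{-i}\big),\qquad b_{i,k}=\gamma(k+i^2)^{-1/4}.$$

The function $\Gamma$ is strictly increasing and lower semicontinuous. The intervals $\mathcal I_i$ are disjoint, miss the range of $\Gamma$, and are ordered like the $u_i$.

Take independent copies $X_1,X_2,\dots$ of $X$. Almost surely, all their sites are distinct and all their times are distinct. The *level* of a point $(p,\tau)$ is the least integer $k\ge1$ with $\tau\le2^k$. A point $(p,\tau)\in X_i$ of level $k$ is *active* if

$$p\in C\quad\text{and}\quad g(p)\le u_i+b_{i,k}.$$

Its *label* is the number $\Gamma(u_i)+\gamma2^{-i}\tau/(1+\tau)\in\mathcal I_i$.

At the site $p$ of an active point, let $H(p)$ be the smaller of the label and $\Gamma(g(p))$. Elsewhere let $H=\Gamma\circ g$. A label is at least $u_i\ge g(p)-\gamma$, so $|H-g|\le\gamma$.

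Apply Lemma 5 to each $X_i$ with $s=k+i+2$. With probability at least $3/4$, the following holds for all $i,k\ge1$ and all compact convex $K\subset C$:

$$K\text{ contains no site of }X_i\text{ of level}\le k\ \Rightarrow\ 2^k|K|\le3A_2(k+i). \tag{11}$$

*Step 2. Semicontinuity and uniqueness of minimizers.* The function $\Gamma\circ g$ is lower semicontinuous and majorizes $H$. So it suffices to check semicontinuity along distinct active sites $p_j\to p$, of levels $k_j$ in $X_{i_j}$, at which $H$ equals the label.

Almost surely, only finitely many points over $C$ have $k+i^2$ below any given bound. Thus $b_{i_j,k_j}\to0$, and $g(p)\le\liminf u_{i_j}$. It follows that

$$H(p)\le\Gamma(g(p))\le\liminf\Gamma(u_{i_j})\le\liminf H(p_j).$$

Let $K\subset C$ be nonempty, compact and convex. If $\min_KH$ is a label, it is attained only once, because labels are distinct and miss the range of $\Gamma$. Otherwise, every minimizer of $H$ on $K$ also minimizes the strictly convex function $g$. In both cases the minimizer is unique.

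Theorem 1 now shows that the run converges to the minimizer $p$ of $G$ on $Z$. With $p_0=\Pi_Z^{f_0}x_1$, strong convexity gives $\|p-p_0\|^2\le G_0(p)-G_0(p_0)\le4\rho\eta$. This proves 1).

*Step 3. Location of minimizers.* Assume (11). From now on, $L$ is an integer that is large in terms of $d$ and $\gamma$. Let $K\subset C$ be compact and convex with $|K|\ge2^{-L}$, and let $p$ minimize $H$ on $K$. We claim that $H(p)$ is the label of an active point $(p,\tau)\in X_i$ with

$$i\le7\sqrt L,\qquad\tau|K|\le L^{2d+2}. \tag{12}$$

Put $t=\min_Kg$ and $b=\gamma(3L)^{-1/4}$. For large $L$, there is $j\le\sqrt L$ with $u_j\in[t-\frac34b,\,t-\frac12b]$. By (10), the set $K\cap\{g\le t+b/4\}$ has volume at least $(b/4)^d2^{-L}$. By (11), it contains a site of $X_j$ of some level $k'\le2L$. This point is active, because $b_{j,k'}\ge b$. Its label is less than $\Gamma(t)$, because $u_j<t$.

Therefore $H(p)$ is the label of an active point $(p,\tau)\in X_i$ with $u_i\le u_j$. If $k$ is its level, then

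$$t\le g(p)\le u_i+b_{i,k}\le t-b/2+b_{i,k}.$$

So $b_{i,k}\ge b/2$, which means $k+i^2\le48L$. This gives the first bound in (12).

The second bound is clear if $k=1$. If $k\ge2$, then

$$b_{i,k-1}-b_{i,k}\ge\tfrac\gamma4(48L)^{-5/4}\ge L^{-2}.$$

Hence a site of $X_i$ of level at most $k-1$ in $K\cap\{g\le g(p)+L^{-2}\}$ would be active, with a label smaller than $H(p)$. So there is no such site. Now (10) and (11) give $2^{k-1}L^{-2d}|K|\le144A_2L$, and (12) follows.

*Step 4. Decomposition into ladders.* Still assuming (11), let $C\supset K_1\supset\dots\supset K_N$ be compact convex sets with $|K_N|\ge2^{-L}$. Suppose that the minimizers $p_1,\dots,p_N$ of $H$ on these sets are distinct.

By Steps 2 and 3, the values $H(p_j)$ are strictly increasing labels. So the indices split into $\nu\le7\sqrt L$ consecutive blocks, where block $s$ consists of points of one process $X_{i_s}$ and the $i_s$ are distinct.

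Each block is a ladder of its process $X_i$. Indeed, times increase along the block, and $b_{i,k}$ decreases in $k$. So if $p_j$ has level $k$, the convex hull of $p_j$ and the later sites of its block lies in $K_j\cap\{g\le u_i+b_{i,k}\}$. An earlier point of $X_i$ with site in this hull would be active and have a smaller label, contradicting the choice of $p_j$.

Let $D_s$ be the first set of block $s$, and let $D_{\nu+1}=K_N$. Define integers $0=\kappa_0\le\kappa_1\le\dots\le\kappa_{\nu+1}\le L$ by

$$2^{-\kappa_s}\le|D_s|<2^{1-\kappa_s}\qquad(s\ge1).$$

Fix an integer $m_0=m_0(d)$ with $2^{m_0}\ge2(4d)^d$, and put $W_0=C$. Applying Lemma 4 successively, we obtain ellipsoids $W_s\supset D_s$, $1\le s\le\nu$, such that

$$W_s=S^*\text{ for some }S\in\mathcal S(W_{s-1},\kappa_s-\kappa_{s-1}+m_0),\qquad|W_s|\le2^{m_0-\kappa_s}. \tag{13}$$

Every set of block $s$ contains $D_{s+1}$. So, by (12), block $s$ is a ladder in $W_s\times(0,\Theta_s]$, where $\Theta_s=L^{2d+2}2^{\kappa_{s+1}}$.

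*Step 5. A bound for all nested families at once.* Call an *itinerary* any choice of $\nu\le7\sqrt L$, distinct indices $i_s\le7\sqrt L$, integers $\kappa_s$ ordered as above, and ellipsoids satisfying (13). The set of itineraries is not random. Because the differences $\kappa_s-\kappa_{s-1}$ telescope, its cardinality is at most

$$L^{O(\sqrt L)}\,2^{A_1(L+7m_0\sqrt L)}\le2^{(A_1+1)L}.$$

Fix an itinerary, and let $Y_s$ be the greatest length of a ladder of $X_{i_s}$ in $W_s\times(0,\Theta_s]$. We do not condition on (11) here, so these variables are independent. Lemma 6 gives

$$\mathbb E\,2^{c_0\sum_sY_s}\le\prod_{s=1}^\nu A_3\big(1+L^{2d+2}2^{m_0+\kappa_{s+1}-\kappa_s}\big)^{d+1}\le L^{O(\sqrt L)}2^{(d+1)L}\le2^{(d+2)L}.$$

Put $c'=(A_1+d+4)/c_0$. By Markov's inequality and a union bound, the probability that some itinerary has $\sum_sY_s>c'L$ is at most $2^{-L}$. By the Borel–Cantelli lemma, we can fix a realization that satisfies (11) and for which this happens for only finitely many $L$. For this realization and all large $L$, every family in Step 4 satisfies $N\le c'L$.

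*Step 6. Conclusion.* Suppose that $e_1,\dots,e_N>\varepsilon$ in a run. By Lemma 2, the minimizers $x_2,\dots,x_{N+1}$ on $C_2\supset\dots\supset C_{N+1}$ are distinct. By the same lemma, $|C_{N+1}|\ge2^{-L}$ for $L=\lceil d\log_2(2\operatorname{diam}C/\varepsilon)\rceil$. Hence $N\le c'L\le2dc'\log(1/\varepsilon)$ for all small $\varepsilon$. This proves 2). ∎

Combining Theorems 2–4 gives the answer to our question.

*Corollary 1:* In the Euclidean setting, let $\{r_n\}$ be nondecreasing. For $0<\beta\le1$,

$$\min_{f\ \beta\text{-Hölder}}\ \limsup_{\varepsilon\to0}\frac{\log N_f(\varepsilon)}{\log(1/\varepsilon)}=\beta .$$

Among lower semicontinuous $f$, the least possible order of $N_f(\varepsilon)$ is $\log(1/\varepsilon)$.

## IV. APPLICATIONS

We remain in the Euclidean setting, assume (3), and take $f$ from Theorem 4. Since $e_k\le\operatorname{diam}C$, that theorem gives a constant $M$, independent of $T$, such that

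$$\frac{\operatorname{diam}C}{\underline r}\,\min_{k\le n}e_k\le M\exp(-n/c_d)\qquad(n\ge1). \tag{14}$$

Neither application needs strong monotonicity or an error bound.

### A. Convex minimization problem

*Theorem 5:* Let $F$ be a proper lower semicontinuous convex function with domain in $C$, and apply (2) to $T=\partial F$. Then $\{x_n\}$ converges to a minimizer of $F$, and

$$\min_{k\le n}F(v_k)-\min F\le M\exp(-n/c_d).$$

*Proof.* Since $C$ is compact, $F$ has a minimizer $z$, and $T$ is admissible. From $(x_k-v_k)/r_k\in\partial F(v_k)$ we get $F(v_k)-F(z)\le e_k\|v_k-z\|/r_k$. Apply Theorem 4 and (14). ∎

### B. Variational inequality problem

*Theorem 6:* Let $V:C\to\mathbb R^d$ be continuous and monotone, and apply (2) to $T=V+\partial\iota_C$. Then $\{x_n\}$ converges to a point $z\in C$ with $\langle Vz,y-z\rangle\ge0$ for all $y\in C$, and

$$\min_{k\le n}\,\max_{y\in C}\,\langle Vv_k,v_k-y\rangle\le M\exp(-n/c_d).$$

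*Proof.* By [18], $T$ is maximal monotone. Its zeros are the solutions of the variational inequality, and they exist because $C$ is compact. The inclusion $(x_k-v_k)/r_k-Vv_k\in\partial\iota_C(v_k)$ gives $\langle Vv_k,v_k-y\rangle\le e_k\|v_k-y\|/r_k$ for $y\in C$. Apply Theorem 4 and (14). ∎

## V. CONCLUSION

On a convex body in $\mathbb R^d$, the function $f$ in Saewan's scheme controls the speed as well as the limit. For nondecreasing resolvent parameters, the best complexity exponent among $\beta$-Hölder functions is $\beta$. An arbitrarily small lower semicontinuous perturbation of any convex $f$ makes the best residual decay geometrically, for all admissible operators at once.

These results count resolvent evaluations and give no efficient way to compute the nonconvex projections. We do not know whether a continuous $f$ can attain the order $\log(1/\varepsilon)$, or whether $c_d$ can be made polynomial in $d$, as it is for the methods of [10]–[12].
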